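\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Di}{\mathfrak{D}}
\newcommand{\dga}{\mathfrak{F}_{\mathrm{Gauss}}}

\title{\bf Two-component Mixtures with Covariates:\\ A Short Proof of the Hellinger Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the main theorem of Deb, Saha, Guntuboyina and Sen, which bounds the Hellinger risk of every approximate maximum likelihood estimator in the Gaussian two-groups model with covariates. The original proof imports an entropy bound obtained by moment matching and discretization of the mixing distribution. We leave the mixing distribution alone and round the values of the density on a grid. Newton's interpolation formula shows that the rounded values nearly determine the density, and Markov's inequality with a union bound completes the argument. The sample is never truncated. We recover the full statement with explicit constants, and a small variation improves its dependence on the class of mixing proportions.
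\end{abstract}

\section{Introduction}\label{sec:intro}

Consider independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\R^p\times\R$, where the conditional density of $Y_i$ given $X_i$ is
\begin{equation}\label{eq:model}
(1-\pi^*(X_i))\,\phi+\pi^*(X_i)\,f_1^*.
\end{equation}
Here $\phi$ is the standard normal density. The unknown function $\pi^*$ lies in a given class $\Pi$ of $[0,1]$-valued functions, and the unknown density $f_1^*$ lies in
\[
\dga:=\Big\{y\mapsto\int\phi(y-u)\,dG(u):\ G\text{ a probability measure on }\R\Big\}.
\]
In multiple testing, $Y_i$ is a $z$-score and $\pi^*(X_i)$ is the probability, given the side information $X_i$, that the $i^{th}$ null hypothesis is false; see e.g.,~\cite{Scott}.

Deb, Saha, Guntuboyina and Sen~\cite[Theorem 3.1]{Deb} bounded the average Hellinger error of any estimator whose likelihood is at least that of $(\pi^*,f_1^*)$. Their bound holds for every $n\ge2$ and every $\Pi$. It has universal constants, is explicit in the support of the true mixing distribution, and does not restrict the fitted one. Our aim is to prove this result, with all of these features, by as little as possible beyond calculus.

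\subsection{Our contributions}

The original proof has two parts: an entropy bound for $\dga$, quoted from~\cite[Lemma 2]{Zhang09}, and a likelihood ratio argument. We replace the first and shorten the second.

\medskip
\noindent{\bf Rounding in place of moment matching:} The quoted entropy bound is proved in stages. One cuts an interval into blocks, uses Carath\'eodory's theorem to match the moments of $G$ on each block by a discrete measure, and controls the error by a Taylor expansion. One then moves the atoms to a fine grid and covers the simplex of weights. We need none of these constructions. We group together the densities whose rounded values agree on a grid, and one application of Newton's formula shows that such densities are close (Lemma~\ref{lem:round}).

\medskip
\noindent{\bf No truncation of the sample:} The argument in~\cite{Deb} works on the event that every $Y_i$ falls in a window, and both the window and the net change with the deviation level. We use one partition for all levels. Outside a fixed window we bound the fitted density by the constant $1$. This is harmless because the bound is only integrated against the square root of the true density.

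\medskip
\noindent{\bf Sharper conclusions:} Without the truncation event, the tail probability $2n^{-t^2}$ of~\cite{Deb} improves at no cost (Theorem~\ref{thm:main}). One more elementary inequality gives a better rate for large classes $\Pi$ (Theorem~\ref{thm:linear}); this is not needed for the main result.

\medskip
The proofs are in the appendix. Sections~\ref{pf:round} and~\ref{pf:main} contain the entire proof of the main theorem.

\subsection{Literature review}

Applying Markov's inequality to the square root of a likelihood ratio and summing over finitely many upper envelopes is a classical technique; see Wong and Shen~\cite{WS}. We use the version in~\cite{Zhang09} and~\cite{Deb}, where each envelope is built on a parameter far from the truth, and we claim no novelty for that step. Moment matching for Gaussian mixtures was developed by Ghosal and van der Vaart~\cite{GvdV} and C.-H.~Zhang~\cite{Zhang09}; see also~\cite{SG} and~\cite{MWY}.

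Counting smooth or analytic functions by quantizing finitely many values or coefficients goes back to Kolmogorov and Tikhomirov~\cite{KT}. Zhou~\cite{Zhou} used interpolation at equally spaced nodes to bound covering numbers in reproducing kernel Hilbert spaces. Lemma~\ref{lem:round} applies this old idea to $\dga$. Its bound has the same order as that of~\cite[Lemma 2]{Zhang09}, so the gain lies in the proof.

Among recent papers, the closest in purpose is that of Y.~Zhang~\cite{Zhang26}, who streamlines the analysis of exponential family mixtures through complex analysis. For Gaussian mixtures, the resulting bound~\cite[Theorem 2.3]{Zhang26} concerns i.i.d.\ data, and both its constant and its sample size threshold depend on the true mixing distribution. Also for i.i.d.\ data, Chen and Wu~\cite{CW} and Wang and Li~\cite{WL} obtain smaller logarithmic factors from considerably more involved local bracketing estimates. One step in~\cite{WL} rounds an auxiliary Lipschitz function on a grid, at a fixed accuracy. We do not try to improve the logarithmic factors in~\cite{Deb}.

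\section{Approximate maximum likelihood estimation}\label{sec:mle}

\subsection{The estimators and the loss}

Throughout, $\P$ and $\E$ are conditional on $X_1,\dots,X_n$. For $\theta=(\pi,f)\in\Pi\times\dga$, write
\[
p_{\theta,i}:=(1-\pi(X_i))\,\phi+\pi(X_i)\,f .
\]
Let $\theta^*:=(\pi^*,f_1^*)$ and $p_i^*:=p_{\theta^*,i}$, so that the $Y_i$'s are independent with densities $p_i^*$. As in~\cite{Deb}, an estimator $\hat\theta$ with values in $\Pi\times\dga$ is called an {\it approximate maximum likelihood estimator} (AMLE) if
\begin{equation}\label{eq:amle}
\prod_{i=1}^n\frac{p_{\hat\theta,i}(Y_i)}{p_i^*(Y_i)}\ge1 .
\end{equation}
The loss is
\[
\Di^2(\theta,\theta^*):=\frac1n\sum_{i=1}^nh_i^2(\theta),\qquad
h_i^2(\theta):=\int\big(\sqrt{p_{\theta,i}}-\sqrt{p_i^*}\big)^2=2-2\int\sqrt{p_{\theta,i}\,p_i^*}.
\]
Finally, $H(\gamma)$ denotes the logarithm of the least number of sup-norm balls of radius $\gamma$ that cover $\{(\pi(X_1),\dots,\pi(X_n)):\pi\in\Pi\}\subseteq[0,1]^n$.

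\subsection{Finite sample risk bounds}

The following is~\cite[Theorem 3.1]{Deb}, with explicit constants and a smaller tail probability.

\begin{theorem}\label{thm:main}
Let $n\ge2$. Assume that~\eqref{eq:model} holds and that the mixing distribution of $f_1^*$ is supported on $[-M,M]$. Put $M^*:=\max(M,\sqrt{\log n})$ and
\[
\epsilon_n^2:=\frac1n\max\Big(M^*(\log n)^{3/2},\ \inf_{\gamma>0}\big\{n\sqrt\gamma\,M^*+H(\gamma)\big\}\Big).
\]
Then, with $K=27$, every AMLE $\hat\theta$ satisfies
\begin{equation}\label{eq:tail}
\P\big\{\Di(\hat\theta,\theta^*)\ge tK\epsilon_n\big\}\le\exp(-24t^2n\epsilon_n^2)\le n^{-t^2}\qquad\text{for all }t\ge1,
\end{equation}
and
\begin{equation}\label{eq:risk}
\E\,\Di^2(\hat\theta,\theta^*)\le2K^2\epsilon_n^2 .
\end{equation}
\end{theorem}

\begin{remark}
If $H(\gamma)\le p\log(1+B/\gamma)$ for some constant $B$, as for the generalized linear models in~\cite[Corollary 3.2]{Deb}, then the choice $\gamma=n^{-2}$ gives $\epsilon_n^2=O((\log n)^2/n)$ for fixed $p$, $B$ and $M$.
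\end{remark}

For larger classes $\Pi$, the term $n\sqrt\gamma\,M^*$ is wasteful. It can be replaced by $n\gamma$.

\begin{theorem}\label{thm:linear}
Under the assumptions of Theorem~\ref{thm:main}, inequalities~\eqref{eq:tail} and~\eqref{eq:risk} also hold with $K=38$ and with $\epsilon_n^2$ replaced by
\[
\tilde\epsilon_n^2:=\frac1n\max\Big(M^*(\log n)^{3/2},\ \inf_{\gamma>0}\big\{n\gamma+H(\gamma)\big\}\Big).
\]
\end{theorem}

\begin{remark}
Suppose that $M$ is fixed and $H(\gamma)\le B/\gamma$, as for $1$-Lipschitz functions on $[0,1]$. Inserting this bound in Theorem~\ref{thm:main} gives the rate $(\log n/n)^{1/3}$ for the risk, while Theorem~\ref{thm:linear} gives $n^{-1/2}$.
\end{remark}

\section{Rounding Gaussian location mixtures}\label{sec:round}

Every density in $\dga$ takes values in $[0,1/2]$, since $\phi(0)<1/2$. The only other fact we need about the fitted density is the next lemma.

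\begin{lemma}\label{lem:round}
Let $k\ge2$ be an even integer and let $R\ge\sqrt k$. Then $\dga$ can be partitioned into at most $\exp(7Rk^{3/2})$ cells so that any two densities in the same cell differ by at most $2^{1-k}$ on $[-R,R]$.
\end{lemma}

\begin{remark}
The grid in the proof has of order $R\sqrt k$ nodes, and we keep $2k$ binary digits of the density at each node. Interpolation at equally spaced nodes is unstable and may lose $k$ of these digits, but this affects only the constant in the exponent. Each interpolation uses just $k$ consecutive nodes, however long the interval is. This is why the bound in Theorem~\ref{thm:main} is linear in $M^*$.
\end{remark}

\appendix
\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:round}}\label{pf:round}

Let $s:=1/(2\sqrt k)$ and take the nodes $-R+js$ for integers $0\le j<\lfloor2R/s\rfloor+k$. There are at most $4R\sqrt k+k\le5R\sqrt k$ of them. Put $f$ and $\tilde f$ in the same cell if $\lfloor4^kf\rfloor=\lfloor4^k\tilde f\rfloor$ at every node. At most $4^k$ integers can occur at each node, so the number of cells is at most $4^{5Rk^{3/2}}\le\exp(7Rk^{3/2})$.

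Let $g:=\tilde f-f$ be the difference of two densities in one cell, so that $|g|\le4^{-k}$ at the nodes. For a standard normal $Z$ we have $\phi(y)=\phi(0)\,\E\cos(yZ)$, and hence
\[
|\phi^{(k)}|\le\tfrac12\,\E Z^k=\tfrac12\cdot1\cdot3\cdots(k-1)\le\tfrac12k^{k/2}.
\]
Mixtures of translates of $\phi$ inherit this bound, so $|g^{(k)}|\le k^{k/2}$ on $\R$.

Any $y\in[-R,R]$ can be written as $a+\tau s$, where $0\le\tau<1$ and $a,a+s,\dots,a+(k-1)s$ are nodes. With $\Delta g(x):=g(x+s)-g(x)$, Newton's interpolation formula\footnote{This is Rolle's theorem. For $0<\tau<1$, choose $c$ so that $v\mapsto g(a+vs)-\sum_{j<k}\binom vj\Delta^jg(a)-c\binom vk$ vanishes at $\tau$. It also vanishes at $0,\dots,k-1$ by the binomial theorem, so its $k^{th}$ derivative has a zero. Thus $c=s^kg^{(k)}(\xi)$ for some $\xi$. The case $\tau=0$ is trivial.} says that, for some $\xi\in\R$,
\[
g(y)=\sum_{j=0}^{k-1}\binom\tau j\Delta^jg(a)+\binom\tau k s^kg^{(k)}(\xi).
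\]
Here $|\binom\tau j|=|\tau(\tau-1)\cdots(\tau-j+1)|/j!\le1$ for every $j$, and $|\Delta^jg(a)|\le2^j4^{-k}$ for $j<k$. Therefore
\[
|g(y)|\le2^k4^{-k}+(s\sqrt k)^k=2^{1-k}.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Write $A:=M^*(\log n)^{3/2}$. Since $\log n\ge\log2>2/3$, we have $M^*\le2A$ and $\log n\le2A$. Fix $\gamma>0$.

We first partition the parameter space. Apply Lemma~\ref{lem:round} with $R:=3M^*$ and $k:=2\lceil\log_2n\rceil$, noting that $k\le6\log n\le R^2$ and $2^{1-k}\le2n^{-2}$. Also partition $\Pi$ into at most $e^{H(\gamma)}$ cells, on each of which every $\pi(X_i)$ varies by at most $2\gamma$. As $21\cdot6^{3/2}<310$, the product partition of $\Pi\times\dga$ has at most $\exp(310A+H(\gamma))$ cells. If $\theta=(\pi,f)$ and $\tilde\theta=(\tilde\pi,\tilde f)$ share a cell, then the identity
\begin{equation}\label{eq:diff}
p_{\tilde\theta,i}-p_{\theta,i}=\big(\tilde\pi(X_i)-\pi(X_i)\big)(f-\phi)+\tilde\pi(X_i)(\tilde f-f),
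\end{equation}
together with the fact that all these densities take values in $[0,1/2]$, gives
\begin{equation}\label{eq:env}
p_{\tilde\theta,i}\le p_{\theta,i}+b\quad\text{on }\R,\qquad\text{where}\quad
b(y):=\begin{cases}\gamma+2n^{-2},&|y|\le R,\\ 1,&|y|>R.\end{cases}
\end{equation}

Next we bound the cost of adding $b$. Each $p_i^*$ is a mixture of unit variance normal densities with means in $[-M^*,M^*]$, so $p_i^*(y)\le\exp(-(|y|-M^*)^2/2)$ for $|y|>R$. Using $(M^*)^2\ge\log n>2/3$, we get
\begin{equation}\label{eq:out}
\int_{|y|>R}\sqrt{p_i^*}\le2\int_{2M^*}^\infty\frac{v}{2M^*}\,e^{-v^2/4}\,dv=\frac{2}{M^*}\,e^{-(M^*)^2}\le\frac{3M^*}{n}.
\end{equation}
Also $\int_{-R}^R\sqrt{b\,p_i^*}\le6M^*(\sqrt\gamma+\sqrt2/n)$. Subadditivity of the square root now yields, for every $\theta$,
\begin{equation}\label{eq:aff}
\int\sqrt{(p_{\theta,i}+b)\,p_i^*}\le1-\frac{h_i^2(\theta)}2+6M^*\sqrt\gamma+\frac{12M^*}n .
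\end{equation}

Now fix $r>0$. In each cell that contains a point $\theta$ with $\Di(\theta,\theta^*)\ge r$, select one such point. The selection does not involve $Y_1,\dots,Y_n$. If $\Di(\hat\theta,\theta^*)\ge r$, then the cell of $\hat\theta$ has a selected point $\theta$, and by~\eqref{eq:amle} and~\eqref{eq:env},
\[
W_\theta:=\prod_{i=1}^n\sqrt{\frac{p_{\theta,i}(Y_i)+b(Y_i)}{p_i^*(Y_i)}}\ge1 .
\]
For each selected $\theta$, Markov's inequality, independence,~\eqref{eq:aff} and $1+x\le e^x$ give
\[
\P\{W_\theta\ge1\}\le\prod_{i=1}^n\int\sqrt{(p_{\theta,i}+b)\,p_i^*}\le\exp\Big(-\frac{nr^2}2+6n\sqrt\gamma\,M^*+12M^*\Big).
\]
Summing over the selected points and using $12M^*\le24A$, we obtain
\[
\P\{\Di(\hat\theta,\theta^*)\ge r\}\le\exp\Big(-\frac{nr^2}2+334A+6\big\{n\sqrt\gamma\,M^*+H(\gamma)\big\}\Big).
\]
The left side is free of $\gamma$, so it is at most $\exp(-nr^2/2+340n\epsilon_n^2)$. Taking $r=27t\epsilon_n$ proves~\eqref{eq:tail}, because $27^2/2-340>24$ and $2n\epsilon_n^2\ge2A\ge\log n$. Finally,~\eqref{eq:risk} follows from
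\[
\frac{\E\,\Di^2(\hat\theta,\theta^*)}{K^2\epsilon_n^2}\le1+\int_1^\infty n^{-u}\,du=1+\frac1{n\log n}\le2.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:linear}}

Keep the partition of Section~\ref{pf:main}. By~\eqref{eq:diff}, inequality~\eqref{eq:env} also holds with $b$ replaced by
\[
b_\theta:=w+\mathbf 1_{\{|y|>R\}},\qquad w:=2\gamma(f+\phi)+2n^{-2}\,\mathbf 1_{\{|y|\le R\}},
\]
which depends on $\theta=(\pi,f)$ but not on $\tilde\theta$. Note that $\int w\le4\gamma+6M^*/n$.

For nonnegative numbers $u,v,w$ we have $(\sqrt u-\sqrt v)^2\le2(\sqrt{u+w}-\sqrt v)^2+2w$, and so
\[
\sqrt{(u+w)v}=\frac{u+w+v}2-\frac{(\sqrt{u+w}-\sqrt v)^2}2\le\frac{u+v}2-\frac{(\sqrt u-\sqrt v)^2}4+w .
\]
Integrating this with $u=p_{\theta,i}$ and $v=p_i^*$, and using~\eqref{eq:out} for the remaining term of $b_\theta$, we get in place of~\eqref{eq:aff}
\[
\int\sqrt{(p_{\theta,i}+b_\theta)\,p_i^*}\le1-\frac{h_i^2(\theta)}4+4\gamma+\frac{9M^*}n .
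\]
The same selection and union bound then give
\[
\P\{\Di(\hat\theta,\theta^*)\ge r\}\le\inf_{\gamma>0}\exp\Big(-\frac{nr^2}4+328A+4\{n\gamma+H(\gamma)\}\Big)\le\exp\Big(-\frac{nr^2}4+332n\tilde\epsilon_n^2\Big).
\]
Take $r=38t\tilde\epsilon_n$, note that $38^2/4-332>24$, and conclude as before. \qed

\end{document}
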